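# Correcting Compounding Errors with the Paths of a Multi-step Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning predicts distant states by composing learned transition models. A multi-step model offers exponentially many such compositions, or paths, and Asadi et al. (2019) suggested averaging them. We ask how far ahead the best possible use of these paths can see. Suppose that faults occur independently at rate $\epsilon$, and that a model may do anything when its input is wrong. A fixed vote over paths can then fail after $O(H/\epsilon)$ steps, where $H$ is the longest model horizon. We show that the true limit is $\Theta(1/\epsilon)^{\lceil W/2\rceil}$ steps for small $\epsilon$, where $W$ is the *sum* of the horizons. Two models therefore already support exponentially long rollouts. For horizons $1,\dots,H$ and every $\epsilon<1/2$, the limit is $(4\epsilon(1-\epsilon))^{-(1+o(1))H^2/4}$. We attain it with $O(H)$ model calls per step, which is the optimal order.

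## 1 Introduction

An agent with a transition model can examine the consequences of its actions before taking them. The model is learned, however, and its mistakes become its next inputs. It is then queried at fake states, where training may have told it nothing. This is the compounding-error problem (Talvitie, 2014; Venkatraman et al., 2015).

Asadi et al. (2019) respond with $\mathrm M^3$, a collection of models $\widehat T_1,\dots,\widehat T_H$ that jump $1,\dots,H$ steps. It avoids fake inputs for $H$ steps, after which composition is again necessary. Their appendix observes that an $H$-step prediction can be assembled along $2^{H-1}$ paths, and reports that averaging over paths helps. Later analyses compare direct and composed predictions (Somalwar et al., 2026; Li et al., 2026), or use the disagreement of two paths to detect errors (Lakshmanan and Chopra, 2026). To our knowledge, none determines how many errors the paths can *correct*.

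The established way to correct errors is to vote at every step (von Neumann, 1956). With $k$ independent one-step models, voting lasts for $e^{\Theta(k)}$ steps. Meyerson et al. (2025) accordingly use $\Theta(\log N)$ votes per step to execute $N$ steps with a language model. Voting fails at hard steps where the voters err together, as Pushkin and Abbe (2026) document.

The closest mathematical work concerns synchronization, where labels are recovered from noisy pairwise differences. Chen et al. (2016) find exact-recovery thresholds for binary labels on lines and rings. Abbe et al. (2017) prove long-range recovery on grids, including binary labels in two dimensions. In these problems the transitions are group elements observed through random noise. A learned model is instead a black box. It need not be invertible, and its fake predictions can be more self-consistent than its true ones.

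We determine the limit of error correction in this setting. For every set of horizons that includes one step, we find the minimax probability of a wrong prediction, up to an absolute constant multiplying $\epsilon$. For $\mathrm M^3$ we find the sharp exponent and attain it with the optimal order of calls. By this measure, its $H$ models are worth $H(H+1)/2$ independent one-step models. Finally, we show that two models support $N$ steps with $2^{O(\log^*N)}$ calls per step, where $\log^*$ is the iterated logarithm.

## 2 Background and Notation

We use a deterministic Markov decision process with states in $[-1,1]^d$. A start state $s_0$ and actions $a_1,\dots,a_N$ are given. They determine the true states $s_1,\dots,s_N$.

### 2.1 Transition Models and Paths

The agent has a model $\widehat T_h$ for each $h$ in a finite set $\mathcal H$ of positive integers. We assume $1\in\mathcal H$ and $|\mathcal H|\ge2$.

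| Notation | Meaning |
|---|---|
| $k,\ H,\ W$ | the size, maximum and sum of $\mathcal H$ |
| edge $(u,v)$ | a pair of times with $v-u\in\mathcal H$ |
| $f_{uv}(x)$ | $\widehat T_{v-u}(x,\langle a_{u+1},\dots,a_v\rangle)$ |
| $y_P$ | the prediction obtained by composing the maps along a path $P$ |
| $D$ | $\mathrm{KL}(\frac12\Vert\epsilon)=-\frac12\ln(4\epsilon(1-\epsilon))$ |

A *call* evaluates one map $f_{uv}$ at one point. A procedure learns about the environment only through calls. Repeating a call returns the same answer.

### 2.2 Faults

Fix tolerances $r_t\ge0$, which the procedure need not know.

**Definition 1.** A point $x$ is *correct* at time $t$ if $\|x-s_t\|_\infty\le r_t$. An edge $(u,v)$ is *sound* if $f_{uv}$ maps points correct at time $u$ to points correct at time $v$. Otherwise it is *faulty*. The set of faulty edges is $F^*$.

Taking $r_t=0$ asks for exact prediction. With $r_t=\delta t$, an $h$-step edge is sound if it has error at most $\delta h$ at the true input and is nonexpansive on correct inputs.

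An *instance* is a random environment together with a random model. Let $0<\epsilon<1/2$.

**Definition 2.** Faults are *independent* if edges are faulty independently, each with probability at most $\epsilon$. They are *sparse* if $\Pr(S\subseteq F^*)\le\epsilon^{|S|}$ for every set $S$ of edges.

Independent faults are sparse. We assume nothing about the outputs of faulty edges, or about any output at an incorrect input.

Minima, maxima and medians are taken coordinatewise. If more than half of a list is correct, then its median is correct.

## 3 A Min–Max Ensemble of Paths

We first show that voting over whole paths cannot reach far. All omitted proofs are in the Appendix.

**Proposition 1.** *Fix any probability weights on the paths from $0$ to $N$. On some instance with independent faults, the weighted mean, median and plurality of the $y_P$ are all incorrect with probability at least $1-2(1-\epsilon)^{N/H}$.*

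*Proof.* Let the state consist of a clock and a sign, with $r_t=0$. The true sign is always $+1$. Sound edges copy the sign. Faulty edges occur at rate $\epsilon$ and output $-1$. Every path has at least $N/H$ edges, so the expected weight of paths predicting $+1$ is at most $(1-\epsilon)^{N/H}$. Apply Markov's inequality. ∎

Choosing the trajectory that agrees with the most edges also fails. In this instance the truth disagrees with about $\epsilon kN$ edges. The trajectory that drops to $-1$ at time 1 and stays there disagrees with at most $k$.

We instead consider hypotheses about where the faults are. Call a nonempty family $\mathcal F$ of edge sets *compatible* if, for all $F,F'\in\mathcal F$, some path to the target avoids $F\cup F'$. The *min–max ensemble* predicts

$$\widehat s=\min_{F\in\mathcal F}\ \max_{P:\,P\cap F=\emptyset}y_P .$$

**Lemma 1.** *If $\mathcal F$ is compatible and $F^*\in\mathcal F$, then $\widehat s$ is correct.*

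*Proof.* Fix a coordinate and let $t$ be the target time. Paths avoiding $F^*$ are correct, so the maximum for $F=F^*$ is at most $s_t+r_t$. For every $F\in\mathcal F$, some path avoids both $F$ and $F^*$. Hence every maximum is at least $s_t-r_t$. ∎

Compatibility is the condition, familiar from Byzantine communication, that no two admissible fault sets cover a cut (Kumar et al., 2002). Our task is to find compatible families that contain $F^*$ with the largest possible probability, and to use them cheaply.

## 4 Rollout Error Bounds

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\mathcal H$ and every $N\ge2HW$, there is a min–max ensemble that, under sparse faults, satisfies*

$$\Pr(\widehat s_N\text{ is incorrect})\le(C\epsilon)^{\lceil k/2\rceil}+N(C\epsilon)^{\lceil W/2\rceil}.$$

The first term comes from the $k$ edges at each end of the rollout and does not grow with $N$. The second comes from the $W$ edges that pass over each transition.

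Both terms are necessary. Let $\beta_j$ be the error of a majority of $j$ independent binary votes, each wrong with probability $\epsilon$, with ties broken fairly. Then $\beta_j\ge\frac12\epsilon^{\lceil j/2\rceil}$, and $\beta_j=e^{-(D+o(1))j}$ as $j\to\infty$.

**Theorem 2.** *Let $N\ge H$. For every procedure, even an adaptive and randomized one, some instance with independent faults has*

$$\Pr(\widehat s_N\text{ is incorrect})\ge\max\Big\{\beta_k,\ \tfrac12\big(1-e^{-2\beta_W\lfloor N/H\rfloor}\big)\Big\}.$$

*If the procedure always makes at most $\kappa N$ calls and has error at most $1/4$ on all such instances, then*

$$\kappa\ge\frac{\ln(N/4H)}{4H\ln(1/\epsilon)}.$$

Since $H\le W$, the two error bounds match up to an absolute constant multiplying $\epsilon$, until they reach constant order. Adding a single $H$-step model to a one-step model thus raises the reliable rollout length from $\Theta(1/\epsilon)$ to $\Theta(1/\epsilon)^{\lceil(H+1)/2\rceil}$.

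## 5 Analysis of Efficient Rollouts

The ensemble in Theorem 1 evaluates every path. We now give rollouts whose number of calls is linear in $N$.

### 5.1 The Full Multi-step Model

Let $\mathcal H=\{1,\dots,H\}$, so that $W=H(H+1)/2$. A simple rollout predicts the first $H$ states directly from $s_0$ and continues with

$$\widehat s_t=\operatorname*{median}_{1\le h\le H}\ f_{t-h,t}(\widehat s_{t-h}).$$

This is the analogue of the progressive majority step of Chen et al. (2016).

**Proposition 2.** *Under sparse faults, this rollout is incorrect at any given time $t\in(H,N]$ with probability at most $(C\epsilon)^{H/8}+N(C\epsilon)^{H^2/32}$, for an absolute constant $C$.*

Reaching the sharp exponent requires crossing rare stretches in which nearly half of the edges over a transition are faulty. To do so, we divide time into slots. A *trial* for time $t$ chooses a recent slot at random and samples a constant number of times from each slot between it and $t$. It then runs a min–max ensemble on this small graph, starting from the stored predictions in the chosen slot. The prediction $\widehat s_t$ is the median of $O(H)$ trials.

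**Theorem 3.** *Fix $\epsilon<1/2$ and $\eta\in(0,1)$, and assume independent faults. There are $c,C>0$, depending only on $\epsilon$ and $\eta$, such that the following hold for large $H$.*

1. *If $N\le e^{(1-\eta)DW}$, a randomized rollout with at most $CH$ calls and $CHd$ comparisons per step satisfies*
$$\Pr(\widehat s_t\text{ is incorrect})\le e^{-cH}\qquad\text{for every }t\in(H,N].$$
*For $t\le H$ the probability is at most $\epsilon$. The prediction $\widehat s_t$ uses only $a_1,\dots,a_t$.*
2. *If $N\ge e^{(1+\eta)DW}$, every procedure is incorrect at time $N$ with probability at least $\frac12-o(1)$ on some instance.*

At $N=e^{\Omega(H^2)}$, Theorem 2 requires $\Omega(H)$ calls per step. The rollout is therefore optimal in both its exponent and its order of cost. The lower bound uses only random sign flips, so arbitrary behavior on fake inputs costs nothing in the exponent.

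Summing over time gives a value bound. Let the reward $R$ take values in $[0,1]$ and be Lipschitz in $\|\cdot\|_\infty$, uniformly over actions. Put $V_N=\sum_{t<N}R(s_t,a_{t+1})$, and define $\widehat V_N$ from the predictions.

**Corollary.** *In part 1 of Theorem 3,*

$$\mathbb E\,|V_N-\widehat V_N|\le \mathrm{Lip}(R)\sum_{t<N}r_t+\epsilon H+Ne^{-cH}.$$

### 5.2 Two Models

With two models, the median rule above has only two votes. We instead arrange the times as the history of a row of cells, and use hierarchical repetition in the manner of Cirel'son (1978) and Gács (1986).

**Theorem 4.** *Let $\mathcal H=\{1,H\}$, let $H+1$ divide $N$, and let faults be sparse with $\epsilon$ below an absolute constant. For some $g=2^{O(\log^*H)}$, a deterministic rollout consisting of medians and at most $gN$ calls satisfies*

$$\Pr(\widehat s_N\text{ is incorrect})\le5\epsilon^{1/12}+N\epsilon^{H/g}.$$

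A horizon $H=2^{O(\log^*N)}\log N$ therefore suffices for $N$ steps, with $2^{O(\log^*N)}$ calls per step. One-step voting needs order $\log N$ independent voters.

## 6 Discussion

Sparsity does not require different models to fail independently. Suppose that each visited state is hard with probability $p$, independently, and that the faulty edges are those leaving hard states. These faults are sparse with $\epsilon=p^{1/k}$. For small $p$, two horizons still give an exponentially long rollout, because paths can jump over hard states. Any number of one-step models would fail together at the first one.

Some restriction on dependence is necessary. If all the models learn the same wrong transition, every path agrees on the wrong answer. The rate $\epsilon$ must also cover the longest model, which may be the hardest to train. Our results concern gross errors, and small errors accumulate as the tolerances $r_t$ allow.

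We count a long call and a short call equally. The constants in Theorems 1, 3 and 4 are large, and we report no experiments. Of our procedures, the median rollout is the one that is practical as stated.

## 7 Conclusion

The paths of a multi-step model act as an error-correcting code for the trajectory, whose strength is the sum of the model horizons. Fixed votes over paths can lose almost all of this strength. Min–max ensembles recover it, and for $\mathrm M^3$ they do so at the sharp exponent with the optimal order of calls.

## 8 Future Work

We have not found an efficient rollout that attains Theorem 1 for every horizon set. Even for two horizons, Theorem 4 loses a factor $2^{O(\log^*H)}$ in the exponent. Our analysis also fixes the actions in advance, so policy feedback and stochastic transitions remain open.

## 9 Appendix

### 9.1 Proof of Theorem 1

Extend the graph of times to all of $\mathbb Z$, and declare the new edges sound. For $U\subseteq\mathbb Z$, let $\partial U$ be the set of edges with exactly one end in $U$. Let $\partial^+U$ consist of those directed out of $U$.

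Call $U$ a *separator* if $0\in U$, $N\notin U$, the set $\partial U$ is finite, and both $U$ and its complement are connected when directions are ignored. A separator is determined by $\partial U$.

We need to count separators uniformly in $\mathcal H$. The connectivity step below follows the idea of Babson and Benjamini (1999). The count is in the spirit of Lebowitz and Mazel (1998).

**Lemma 2.** *Let $K=2^{17}$. At most $K^n$ separators have $|\partial U|\le n$ and have a given edge in $\partial U$.*

*Proof.* A *square* is the four-cycle through $u,u+h,u+h+h',u+h'$, where $h\ne h'$ belong to $\mathcal H$. Two edges are *neighbors* if they lie in a common square. Each edge lies in $2(k-1)$ squares, and these share no other edge. It therefore has $\Delta=6(k-1)$ neighbors.

Put $S=\partial U$. Every square meets $S$ in an even number of edges, so each member of $S$ has at least $\Delta/3$ neighbors in $S$.

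*The set $S$ is connected under the neighbor relation.* Let $\chi$ be the indicator of one component $S'$. Every square also meets $S'$ evenly. Hence every edge $(u,v)$ satisfies

$$\chi(u,v)+\chi(u+1,v+1)\equiv\chi(u,u+1)+\chi(v,v+1)\pmod2,$$

the case $v=u+1$ being trivial. Summing around a cycle shows that the parity of its intersection with $S'$ is unchanged by a shift. A distant shift misses $S'$, so this parity is even. Thus $S'=\partial U'$ for some set $U'$. Membership in $U'$ is constant on $U$ and on its complement, since both are connected. It follows that $S'=S$.

*Encoding $S$.* Keep an ordered list $A$ of discovered members, beginning with the given edge. To *test* an edge is to record one bit saying whether it lies in $S$, and to append it to $A$ if it does. Listed edges count as tested. Use a fixed ordering of the edges, and repeat the following rules until neither applies.

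1. If an untested edge has at least $\Delta/6$ neighbors in $A$, test the first such edge.
2. Otherwise, if $A\ne S$, take the lexicographically first pair $(i,j)$ for which the $j$th neighbor $e$ of the $i$th listed edge lies in $S\setminus A$. Record the pair, append $e$, and test its untested neighbors.

Connectivity ensures that the pair in rule 2 exists. At most $6n$ edges have $\Delta/6$ or more neighbors in $S$, so rule 1 records at most $6n$ bits.

In rule 2, the edge $e$ has fewer than $\Delta/6$ neighbors in $A$. More than $\Delta/6$ new members are therefore found. This rule is used at most $6n/\Delta$ times and also records at most $6n$ bits.

The recorded pairs increase, so they are specified by a subset of size at most $6n/\Delta$ of a set of size $n\Delta$. There are at most $(\mathrm e\Delta^2/6)^{6n/\Delta}\le17^n$ such subsets. The bits and pairs determine $S$, and $17\cdot2^{12}<K$. ∎

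Let $\mathcal F$ consist of the edge sets within $[0,N]$ that contain fewer than half of $\partial^+U$ for every separator $U$.

*The family is compatible.* Suppose that no path from $0$ to $N$ avoids $F\cup F'$. Let $U_0\subseteq\mathbb Z$ be the set reachable from $0$ along directed edges outside $F\cup F'$. It contains no negative integer, and it is either finite or contains all large integers. Thus $\partial U_0$ is finite.

Let $Y$ be the component of $\mathbb Z\setminus U_0$ containing $N$. Then $U=\mathbb Z\setminus Y$ is a separator, and

$$\partial^+U\subseteq\partial^+U_0\subseteq F\cup F'.$$

This is impossible when $F,F'\in\mathcal F$.

*Sizes and locations of separators.* Put $m=|\partial^+U|$. The edges split into $W$ infinite chains, one for each $h\in\mathcal H$ and each residue modulo $h$. Entries into $U$ and exits from $U$ alternate along each chain, so $|\partial U|\le2m+W$. Membership in $U$ is eventually constant in each direction, which leaves four cases.

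- **$U$ is finite.** Then $|\partial U|=2m$. The $k$ chains through $0$ all exit, so $m\ge k$. If $j$ is the first positive integer outside $U$, then $m\ge\sum_h\min(j,h)$. When $m<W$, this forces $j<H$ and hence $j\le m$.
- **The complement is finite.** The same statements hold by reflection, with distances measured backward from $N$.
- **$U$ contains a left half-line and its complement a right half-line.** Every chain exits, so $m\ge W$.
- **$U$ contains a right half-line and its complement a left half-line.** By connectivity, both sets meet every $H$ consecutive integers in $[0,N]$. Every $2H$ consecutive integers there contain a unit edge of $\partial^+U$. Since $N\ge2HW$, again $m\ge W$.

If $m<W$, we conclude that $m\ge k$, that $|\partial U|=2m$, and that $\partial U$ contains one of $2m$ specified unit edges. If $m\ge W$, then $|\partial U|\le3m$, and $\partial U$ contains one of the $N$ unit edges in $[0,N]$.

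At least half of $m$ given edges are faulty with probability at most $2^m\epsilon^{\lceil m/2\rceil}$. Lemma 2 now gives

$$\Pr(F^*\notin\mathcal F)\le\sum_{m\ge k}2m(2K^2)^m\epsilon^{\lceil m/2\rceil}+N\sum_{m\ge W}(2K^3)^m\epsilon^{\lceil m/2\rceil}.$$

For $\epsilon$ below an absolute constant, summing the series gives the stated bound. For larger $\epsilon$, the bound is trivial once $C$ is large. Lemma 1 completes the proof. ∎

### 9.2 Proof of Theorem 2

Use one action, a state consisting of a clock $t/N$ and a sign, and $r_t=0$. Step $t$ multiplies the sign by $\theta_t$. Choose a set $J\subseteq[1,N]$ of times at least $H$ apart. The $\theta_t$ are independent uniform signs on $J$, and equal $1$ elsewhere.

The edge $(u,v)$ advances the clock and multiplies the sign by $z_{uv}\prod_{u<t\le v}\theta_t$. The $z_{uv}$ are independent signs, each negative with probability $\epsilon$. On inputs that correspond to no edge, the models return a fixed point. Each call thus reveals at most one multiplier.

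Each edge covers at most one time in $J$. Given any transcript, the hidden signs therefore remain independent. Let $p_t\le1/2$ be the posterior probability of the less likely value of $\theta_t$. The best guess of the final sign has conditional error

$$\frac12\Big(1-\prod_{t\in J}(1-2p_t)\Big).\tag{1}$$

For the first claim, reveal every multiplier. If $J=\{N\}$, there are $k$ relevant edges, and the error is $\beta_k$. If $J$ consists of the multiples of $H$, each hidden sign is covered by at most $W$ edges. The $p_t$ are then independent with means at least $\beta_W$. Taking expectations in (1) proves the claim.

For the second claim, keep the latter $J$, which has at least $N/2H$ elements. At least half of its times are covered by at most $4\kappa H$ revealed edges. A sign covered by $j$ revealed edges has

$$p_t\ge\frac{\epsilon^j}{\epsilon^j+(1-\epsilon)^j}\ge\frac{\epsilon^j}{2}.$$

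So (1) is always at least $\frac12\big(1-\exp(-\epsilon^{4\kappa H}N/4H)\big)$. Error at most $1/4$ requires $\epsilon^{4\kappa H}N/4H\le1$. ∎

### 9.3 Proof of Proposition 2

Mark a time $t\le H$ if $(0,t)$ is faulty. Mark a time $t>H$ if at least $H/4$ of its incoming edges are faulty.

Suppose that every $H$ consecutive times contain fewer than $H/8$ marks of each kind. By induction, every unmarked time is correct: its median has fewer than $H/4$ incorrect inputs and fewer than $H/4$ faulty edges.

We may assume $\epsilon\le1/16$. The supposition fails with probability at most $2^H\epsilon^{H/8}+N2^H(2^H\epsilon^{H/4})^{H/8}$. The target is marked with probability at most $2^H\epsilon^{H/4}$. Adding these bounds proves the result. ∎

### 9.4 Proof of Theorem 3

Part 2 follows from Theorem 2, because $\beta_W\lfloor N/H\rfloor\to\infty$. We prove part 1. All constants below depend only on $\epsilon$ and $\eta$. Edges beyond time $N$ are declared sound.

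**Scores.** For an edge set $F$, define

$$\ell_F(e)=\begin{cases}-\ln(2\epsilon),&e\in F,\\ -\ln(2(1-\epsilon)),&e\notin F.\end{cases}$$

Put $\lambda=\ln((1-\epsilon)/\epsilon)$. Then $|\ell_F|\le\lambda$, and

$$\mathbb E\exp(\ell_{F^*}(e))\le1,\qquad \ell_F(e)+\ell_{F'}(e)\ge2D\quad\text{for }e\in F\cup F'.\tag{2}$$

A set of edges with a fraction $\phi$ in $F$ has average score $D-(\frac12-\phi)\lambda$. This is nonpositive at $\phi=\epsilon$, by Jensen's inequality. Set

$$\gamma=\min\{D/4\lambda,\ \eta/16\},\qquad q=\lceil4/\eta\rceil,\qquad Q=q(q+1)/2.$$

In particular, $\epsilon\le\frac12-4\gamma$.

**Slots.** Let $n=\lfloor H/(q+1)\rfloor$, and let slot $I_j$ consist of the times in $((j-1)n,jn]$. Every time in $I_i$ has an edge to every time in $I_j$ whenever $0<j-i\le q$. Since $Qn^2/W\to q/(q+1)$, for large $H$ we have

$$(1-3\gamma)Qn^2\ge(1-\eta/2)W.\tag{3}$$

Let each *layer* $V_j$ be a multiset of times from $I_j$, with repeated times treated as separate nodes. Define

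$$\Lambda_{a,b}(F)=\max_U\sum_{\substack{a\le i<j\le b\\ j-i\le q}}\frac1{|V_i||V_j|}\sum_{\substack{x\in V_i\cap U\\ y\in V_j\setminus U}}\ell_F(x,y),$$

where $U$ ranges over sets of nodes. Write $\Lambda^*_{a,b}$ for its value when $V_j=I_j$ and $F=F^*$. Independence, (2) and a union bound over $U$ give

$$\Pr(\Lambda^*_{a,b}>z)\le2^{(b-a+1)n}e^{-zn^2}.\tag{4}$$

The next lemma is a one-sided form of the sampling principle for dense constraint problems (Alon et al., 2003). We include a proof for layered graphs.

**Lemma 3.** *Fix $L$ and $z>0$, and let $b-a\le L$. Fix $F^*$, and form each layer from $m$ independent uniform draws from its slot. Then*

$$\Pr\big(\Lambda_{a,b}(F^*)>\Lambda^*_{a,b}+z\big)\to0\quad\text{as }m\to\infty,$$

*uniformly in $H$, $F^*$, $a$ and $b$.*

*Proof.* Write $\mathrm{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(x_i)$, with independent uniform signs $\sigma_i$. We use two standard facts (Mohri et al., 2018). First, $\mathbb E\sup_g(\frac1m\sum_ig(x_i)-\mathbb Eg)\le2\,\mathrm{Rad}(\mathcal G)$. Second, composition with a 1-Lipschitz function does not increase $\mathrm{Rad}$.

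Replace the full slots by their samples one at a time. Condition on all layers except the one being replaced, and let $U'$ be the part of $U$ in those layers. Each node $x$ of the remaining layer can be placed in or out of $U$ separately. Thus

$$\Lambda=\max_{U'}\Big[c(U')+\operatorname*{avg}_x\max\{A_{U'}(x),B_{U'}(x)\}\Big].$$

Here $c(U')$ is the contribution of edges that miss this layer, and $A_{U'}(x),B_{U'}(x)$ are the contributions of the two placements.

Both $B_{U'}$ and $A_{U'}-B_{U'}$ have the form $\sum_y\alpha_y\ell_y(x)$. The function $\ell_y(x)$ is the score of the edge between $x$ and $y$. The coefficients satisfy $|\alpha_y|\le w_y$, for fixed weights with $\sum_yw_y\le2q$. Each of these two classes has Rademacher complexity at most

$$\sum_yw_y\,\mathbb E\Big|\frac1m\sum_i\sigma_i\ell_y(x_i)\Big|\le\frac{2q\lambda}{\sqrt m}.$$

Since $\max(A,B)=B+(A-B)^+$, one replacement raises the expectation by at most $8q\lambda/\sqrt m$. Hence $\mathbb E\Lambda\le\Lambda^*+8(L+1)q\lambda/\sqrt m$.

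Changing one draw changes $\Lambda$ by at most $4q\lambda/m$. McDiarmid's inequality finishes the proof. ∎

**The rollout.** Put $\rho=\lceil2Q/\gamma^2\rceil$ and $L=20\rho(2q+3)$. The constants $m$ and $C_0$ are chosen below.

Predict the first two slots directly from $s_0$. For $t\in I_{b+1}$ with $b\ge2$, take the median of $M=\lceil C_0H\rceil$ independent trials.

A trial chooses $a$ uniformly from $[\max(1,b-L),b-1]$ and samples layers $V_a,\dots,V_b$ of size $m$. It joins layers at distance at most $q$, and joins every node of $V_b$ to the sink $t$. It also adds a source with an edge to each $x\in V_a$. That edge outputs $\widehat s_x$, and is faulty exactly when $\widehat s_x$ is incorrect.

The trial returns the min–max prediction for the family of edge sets $F$ satisfying these conditions:

- **(F1)** $F$ contains at most $(\frac12-\gamma)m$ source edges and at most $(\frac12-\gamma)m$ sink edges.
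- **(F2)** $\Lambda_{i,i+1}(F)<D\gamma^2$ for every $i\in[a,b)$ with $i<a+q$ or $i\ge b-q$.
- **(F3)** $\Lambda_{a,b}(F)<(1-2\gamma)DQ$.

The trial graph has bounded size, so the cost is as claimed.

**Lemma 4.** *This family is compatible.*

*Proof.* It contains the empty set. Take two members $F,F'$. Let $U$ be the nodes reachable from the source while avoiding both, and put $u_j=|U\cap V_j|/m$. By (F1), $u_a\ge2\gamma$.

Every edge leaving $U$ lies in $F\cup F'$. For the indices in (F2), inequality (2) therefore gives $u_i(1-u_{i+1})<\gamma^2$. Consequently,

$$u_i\ge\gamma\quad\Longrightarrow\quad u_{i+1}>1-\gamma.\tag{5}$$

We claim that $u_b>1-\gamma$. If $b-a\le2q$, this follows directly from (5).

Otherwise, (5) gives $u_j>1-\gamma$ on $(a,a+q]$. Suppose that $u_j<\gamma$ throughout $[b-q,b)$. For each $h\le q$ and each residue modulo $h$, follow the corresponding progression from the first interval to the second. These $Q$ progressions use distinct pairs of layers. Telescoping $u_i(1-u_j)\ge u_i-u_j$ along them gives

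$$\sum_{0<j-i\le q}u_i(1-u_j)\ge(1-2\gamma)Q.$$

By (2), this contradicts (F3) for one of $F,F'$. So $u_j\ge\gamma$ for some $j\in[b-q,b)$, and (5) proves the claim.

At least $2\gamma m$ sink edges avoid $F\cup F'$. One of them must start in $U$. ∎

**A good event.** Call an index $i$ *rough* if $\Lambda^*_{i,i+1}>D\gamma^2/2$. Call slot $j$ *calm* if no index within distance $q+1$ of $j$ is rough. Call $t\in I_{b+1}$ *regular* if at most $(\frac12-2\gamma)n$ of its edges from $I_b$ are faulty.

Fix a target $t_0>2n$, and consider the following events.

- **(G1)** $\Lambda^*_{a,b}\le(1-3\gamma)DQ$ whenever $0<b-a\le L$.
- **(G2)** Every $L+2q+2$ consecutive indices include fewer than $\rho$ rough ones.
- **(G3)** The first $L$ slots and the slot of $t_0$ are calm.
- **(G4)** The time $t_0$ is regular, and each of the first two slots has at most $(\frac12-2\gamma)n$ incorrect predictions.

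By (3), (4) and $N\le e^{(1-\eta)DW}$, event (G1) fails with probability at most $e^{-\eta DW/2+O(H)}$.

Different indices are rough independently. By (4), any $\rho$ given indices are all rough with probability at most $4^{\rho n}e^{-DQn^2}$. A union bound gives the same estimate for (G2) as for (G1).

Event (G3) fails with probability $e^{-\Omega(H^2)}$ by (4). Event (G4) fails with probability $e^{-\Omega(H)}$ by Hoeffding's inequality.

**Induction over slots.** Fix an instance outcome satisfying (G1)–(G4). We maintain the invariant that each calm slot has at most $(\frac12-2\gamma)n$ incorrect predictions. Condition on earlier predictions satisfying it, and let $I_{b+1}$ be calm.

Few times in this slot are irregular. The edges from $I_b$ to an irregular time have average score at least $D-2\gamma\lambda\ge D/2$. Take $U$ to consist of $I_b$ and the regular times in $I_{b+1}$. Since $b$ is not rough, at most $\gamma^2n$ times are irregular.

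Now consider a trial for a regular time. Each rough index prevents at most $2q+3$ slots from being calm. By (G2) and (G3), the starting slot is calm with probability at least $19/20$.

In that case the full slots satisfy the inequalities in (F1)–(F3) with respective margins $\gamma$, $D\gamma^2/2$ and $\gamma DQ$. By Hoeffding's inequality and Lemma 3, a sufficiently large constant $m$ puts the trial's true fault set in the family with probability at least $19/20$. Lemmas 1 and 4 show that a trial is correct with probability at least $9/10$.

The median is therefore incorrect with probability at most $e^{-0.3M}$, independently over the regular times of the slot. The probability that at least $\gamma n$ of them are incorrect is at most $2^ne^{-0.3M\gamma n}$. Choose $C_0$ so that this is at most $e^{-2DW}$.

Outside that event, the slot has at most $(\gamma+\gamma^2)n\le(\frac12-2\gamma)n$ incorrect predictions. A union bound over slots shows that the invariant ever fails with probability at most $Ne^{-2DW}$.

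Since $t_0$ is regular and its slot is calm, its total error probability is $e^{-\Omega(H)}$. This is at most $\epsilon$ for large $H$. The direct predictions in the first two slots also have error at most $\epsilon$. ∎

### 9.5 Proof of Theorem 4

**Arrays.** An *array* is a row of cells operating in rounds. Each cell holds registers, which are good or bad. In each round, a fixed program sends registers from cells to themselves or to adjacent cells. Each cell then forms new registers by nested medians of those it received. Keeping a register in place counts as a send.

A *site* is a cell in a given round. At a nonfaulty site, the formulas obey two rules: good registers arrive good, and a median with a strict majority of good inputs is good. The array has *noise* $p$ if any $j$ given sites are all faulty with probability at most $p^j$.

Our models implement an array of width $w=\lfloor H/2\rfloor$. Assign cell $c\in[0,w)$ in round $\tau$ to time

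$$\tau(H+1)+c(H-1).$$

These times are distinct, as one sees modulo $H+1$. A send advances time by $2$, $H+1$ or $2H$, and so takes two calls. A register is good if it is correct.

Declare a site faulty if any of the at most six edges on its three incoming routes is faulty. Each edge serves at most six sites, so the noise is $p_0=6\epsilon^{1/6}$. Take $\epsilon$ small enough that $p_0\le\min(400^{-10},\epsilon^{1/7})$.

The task is now to start with a good register in cell 0 and produce one there after $N/(H+1)$ rounds. Calls beyond time $N$ cannot affect the output and are omitted.

**One level of simulation.** Suppose an array has noise $p\le400^{-10}$, and let $96\le b\le p^{-1/5}$. We show that it simulates an array with noise $p^{b/48}$.

Each block of $b$ cells represents one logical cell. A logical register has one part in each cell of its block. It is good if fewer than $b/4$ parts are bad.

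A logical round has $b$ phases of $2b$ rounds each, throughout which the old parts are kept in place. In phase $i$, copies of all parts of all incoming logical registers travel to the $i$th cell of the receiving block. That cell takes the median of each register's parts and applies the logical formulas. It keeps the results until the logical round ends.

The block and its neighbors contain at most $6b^3$ sites during this logical round. Declare the logical site faulty if at least $b/8$ of them are faulty.

If it is not faulty, each good incoming register has fewer than $b/4+b/8<b/2$ bad parts throughout the round. The $i$th results then obey the two rules, unless phase $i$ contains a fault or the $i$th cell suffers one. Fewer than $b/4$ values of $i$ are exceptional. Hence the logical site obeys the rules.

Each site is counted for at most three logical sites. Thus $j$ faulty logical sites require at least $\nu=\lceil jb/24\rceil$ faults among at most $6jb^3$ sites. This has probability at most

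$$\binom{6jb^3}{\nu}p^\nu\le(400b^2p)^\nu\le p^{jb/48}.$$

To carry a register for $\tau\ge2b$ rounds, spend $b$ rounds copying it across the first block. Simulate $\lfloor(\tau-2b)/2b^2\rfloor$ logical rounds. Spend $b$ rounds gathering the parts in cell 0, take their median, and keep it for the remaining rounds. If $\tau<2b$, simply keep the register in place.

The steps outside the simulation involve at most $4b^2$ sites. They add at most $4b^2p\le\sqrt p$ to the failure probability.

**Iteration.** Start with $w_0=w$. While $w_j\ge96$, apply the simulation with

$$b_j=\min\{w_j,\lfloor p_j^{-1/5}\rfloor\},\qquad w_{j+1}=\lfloor w_j/b_j\rfloor,\qquad p_{j+1}=p_j^{b_j/48}.$$

We have $p_{j+1}\le\min(p_j^2,e^{-b_j})$. Until they reach the available width, the block sizes therefore satisfy $b_{j+1}\ge\lfloor e^{b_j/5}\rfloor$. The number of levels is $J=O(\log^*H)$.

Since $w_{j+1}\ge w_j/2b_j$ and $w_J<96$, we have $\prod_jb_j\ge w/(96\cdot2^J)$. Hence $p_J\le p_0^{w/96^{J+1}}$.

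At the last level, keep the register in cell 0. As $w\ge H/3$, the total failure probability is at most

$$\sum_{j<J}\sqrt{p_j}+Np_J\le5\epsilon^{1/12}+N\epsilon^{H/(21\cdot96^{J+1})}.$$

Finally, each logical send costs $O(b^3)$ sends, including the storage of its register in the preceding and current logical rounds. A logical site occupies $2b^3$ sites, and the initial and final steps add $O(1)$ sends per site. The average number of sends per site thus grows by a constant factor at each level. There are at most $N$ physical sites, so the rollout makes $2^{O(J)}N$ calls. ∎
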